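# The Square Law: Fair Reviewer Assignment with Uncertain Affinities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A venue wants every subject area to be reviewed well, but it only has estimates of paper-reviewer affinities. Suppose the affinities lie in one axis-aligned ellipsoid, or in any other separable convex uncertainty set. Let $v\in[0,1]$ be the largest average affinity that can be guaranteed to every group of papers, and let $K$ be the fewest reviews that any group needs. We give a polynomial-time algorithm that guarantees $v^2-O(K^{-1/2})$, leaving at most an $O(K^{-1/2})$ fraction of each group's reviews unfilled. The exponent 2 is optimal: for every $\varepsilon>0$, there are arbitrarily small constants $v$ for which exceeding $v^{2-\varepsilon}$ is NP-hard, however large the groups are. The same law governs expected group egalitarian welfare under independent affinities, with error $O(\sqrt{\log K/K})$. For an intersection of two ellipsoids, any positive guarantee is NP-hard. We also show that the stochastic Santa Claus problem has no constant-factor approximation unless P = NP, even with values in $[0,1]$ and any constant additive loss.

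**Keywords:** Peer Review · Fair Allocation · Robust Optimization · Hardness of Approximation

## 1 Introduction

Reviewer assignment systems optimize affinity scores computed from bids, keywords and text similarity. Maximizing the total score has two weaknesses. It can sacrifice one subject area to benefit the others, and it treats noisy estimates as facts.

Cousins, Payan and Zick [6] address the second weakness. Their problem, Reviewer Assignment under Uncertainty (RAU), maximizes worst-case total affinity over an uncertainty set. They build such sets from boxes, from axis-aligned ellipsoids that bound a predictor's error, and from intersections. Their presentation lists the combination of fairness and robustness as future work, naming groupwise and expected egalitarian welfare as objectives. Lobo, Payan, Cousins and Zick [14] take up group fairness, and handle ellipsoids by solving a continuous relaxation.

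A venue must eventually use a single integral assignment, and rounding the relaxation can destroy all of its worst-case welfare (Example 3). We ask how much welfare an efficient algorithm can guarantee to every group in that single assignment.

### 1.1 Our Contributions

Let $v$ denote the optimal group egalitarian welfare. The table omits additive errors that vanish as the smallest group grows. Our algorithms may leave a similarly vanishing fraction of reviews unfilled, which is unavoidable under conflicts of interest (Section 2).

| Uncertainty | Polynomial-time guarantee | NP-hard to exceed |
|---|---|---|
| Box | $v$ | |
| One axis-aligned ellipsoid, or a budgeted set | $v^2$ | $v^{2-\varepsilon}$ |
| Independent distributions (expected welfare) | $v^2$ | $v^{2-\varepsilon}$ |
| Intersection of two axis-aligned ellipsoids | | $0$ |

The middle rows, which we call the *square law*, are our main result (Theorems 5, 6 and 7). Their hardness holds for arbitrarily small constants $v$, and that of the last row holds with $v\ge1/80$ (Theorem 8). To our knowledge, these are the first approximation guarantees for either objective over integral assignments with an unrestricted number of groups.

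When every paper is its own group, exceeding $v^{3/2-\varepsilon}$ remains NP-hard (Theorem 9). This rules out constant-factor approximations for the stochastic Santa Claus problem (Corollary 10).

### 1.2 Related Work

With known values, max-min allocation can be solved up to the value of one item [4]. Recent work on groups rounds fractional allocations using concentration and a union bound [18]. Igarashi and Oh [10] study fair division with independent random utilities.

The corresponding *minimization* problems behave differently. Load balancing on unrelated machines has constant-factor approximations both for independent random job sizes [9] and under budgeted uncertainty [5]. Our results show that neither guarantee carries over to max-min objectives.

We borrow several tools. Linearizing a robust objective with a multiplier is standard [3, 19], as are effective sizes of random variables [11]. Choosing a risk class for each agent by linear programming follows [9], and we select the class by filtering [13]. Our rounding combines halving [15], cycle cutting [1] and the Beck–Fiala theorem [2]. The reductions use the PCP of Minzer and Zheng [16], expander degree reduction [17], and the familiar decoding of label lists [7, 12].

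## 2 Fair Reviewer Assignment under Uncertainty

There are $n$ papers and $m$ reviewers. An *assignment* $A\in\{0,1\}^{n\times m}$ gives paper $p$ exactly $k_p$ reviewers, gives reviewer $r$ at most $u_r$ papers, and avoids conflicts of interest. We assume that one exists. A *fractional assignment* allows entries in $[0,1]$. A *partial assignment* is integral, but may give $p$ fewer than $k_p$ reviewers.

The papers are partitioned into $g$ groups. For a pair $e=(p,r)$, we write $e\in G$ if $p\in G$. Let $K_G\doteq\sum_{p\in G}k_p$ and $K\doteq\min_GK_G$, and assume $K\ge2$. For affinities $S\in[0,1]^{n\times m}$, the *group egalitarian welfare* is
$$\mathrm W(A,S)\doteq\min_G\frac1{K_G}\sum_{e\in G}A_eS_e .$$
The *robust welfare* of $A$ over a set $\mathcal S$ is $\inf_{S\in\mathcal S}\mathrm W(A,S)$. When $S$ is random, its *expected welfare* is $\mathbb E\,\mathrm W(A,S)$.

Call a partial assignment *nearly complete* if it leaves at most $250K_G/\sqrt K$ reviews unfilled in each group $G$.

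**Lemma 1 (Groupwise Rounding).** *Given a fractional assignment $X$ and weights $w\in[0,1]^{n\times m}$, one can find in deterministic polynomial time a nearly complete assignment $A$ such that, for every group $G$,*
$$\sum_{e\in G}w_eA_e\ge\sum_{e\in G}w_eX_e-\frac{250K_G}{\sqrt K}.$$

The error does not depend on the number of groups. If $\mathcal S$ is a box, we can solve the linear program for its lower corner and round, obtaining welfare $v-O(K^{-1/2})$.

Filling empty slots never lowers welfare. With unit demands and no conflicts, every partial assignment can be completed, so all of our guarantees then hold for complete assignments.

With conflicts, some slack is necessary even for known affinities. Given a 3SAT formula, represent each variable by a cycle of permitted pairs, which has two perfect matchings. Represent each clause by a group with equally many papers on each of its three cycles. Give these papers affinity 1 in the matching that satisfies the literal, and 0 in the other. The best complete assignment has welfare at least $1/3$ if the formula is satisfiable, and 0 otherwise.

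## 3 Uncertainty Models for Affinity Scores

**Definition 2 (Separable Uncertainty Set).** A set is *separable* if it has the form
$$\mathcal S=\Big\{S\in[0,1]^{n\times m}\ \Big|\ \Phi(S)\doteq\sum_e\varphi_e(S_e)\le B\Big\},$$
where $B>0$ and each $\varphi_e:[0,1]\to[0,\infty]$ is convex, is lower semicontinuous, and vanishes at an estimate $\mu_e$.

Taking $\varphi_e(s)=(s-\mu_e)^2/\sigma_e^2$ gives the truncated axis-aligned ellipsoids of [6]. Taking $\varphi_e(s)=|s-\mu_e|/\sigma_e$ gives *budgeted* sets [3]. Infinite values allow intersection with a box.

For $\lambda>0$, the *effective affinity* of a pair is
$$\omega_e(\lambda)\doteq\min_{s\in[0,1]}\big(s+\lambda\varphi_e(s)\big).$$
In our second model, the $S_e$ are independent, with explicitly given finite distributions $\mathcal D_e$ on $[0,1]$. There we set
$$\omega_e(\lambda)\doteq-\lambda\ln\mathbb E\exp(-S_e/\lambda)=\min_Q\big(\mathbb E_{s\sim Q}[s]+\lambda\,\mathrm{KL}(Q\|\mathcal D_e)\big),$$
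where the equality is the Gibbs variational formula.

In both models, $\omega_e$ is concave and nondecreasing, with values in $[0,1]$. We assume it can be approximated within $1/K$ in polynomial time, as it can in all of the examples above. Using upper approximations changes our bounds by $O(1/K)$, so we treat its values as exact.

**Example 3 (Relaxing and Rounding Can Lose Everything).** Take one group of $n$ unit-demand papers, each with ten private reviewers. One reviewer has known affinity $1/2$. The other nine are risky, with estimate 1. The total squared error on risky pairs is at most $n$.

Spreading each paper evenly over its risky reviewers guarantees $2/3$, by Cauchy–Schwarz. The adversary can also set every risky affinity to $2/3$, so every optimal fractional assignment uses only risky pairs. After rounding, the adversary can set all $n$ chosen affinities to 0. The known reviewers would have guaranteed $1/2$.

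## 4 Achieving the Square Law

By duality, the worst-case total affinity of a group under an integral assignment is
$$\sup_{\lambda>0}\Big(\sum_{e\in G}A_e\omega_e(\lambda)-\lambda B\Big).\tag{1}$$
Each group has its own best multiplier, which depends on the assignment. The next lemma supplies one multiplier that works for every assignment meeting a given target.

**Lemma 4 (One Multiplier Suffices).** *Let $H:(0,\infty)\to[0,N]$ be concave and nondecreasing, let $B>0$, and let $0<x<1$. If $\sup_\lambda(H(\lambda)-\lambda B)\ge xN$, then $H(\lambda_0)\ge xN$ at $\lambda_0=x(1-x)N/B$.*

This multiplier certifies $H(\lambda_0)-\lambda_0B\ge x^2N$, which is the source of the square.

> **Algorithm 1: Single-Multiplier Assignment**
> 1. For each $x\in\{\frac1K,\dots,\frac{K-1}K\}$, set $\lambda_G=x(1-x)K_G/B$. Test whether some fractional assignment $X$ satisfies $\sum_{e\in G}\omega_e(\lambda_G)X_e\ge xK_G$ for all $G$.
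> 2. Keep the largest feasible $x$. If there is none, return any assignment.
> 3. Round $X$ by Lemma 1, with $w_e=\omega_e(\lambda_G)$ for $e\in G$.

**Theorem 5 (Robust Square Law).** *Let $\mathcal S$ be separable, with optimal robust welfare $v$. Algorithm 1 runs in polynomial time and returns a nearly complete assignment $A$ such that, for every $S\in\mathcal S$,*
$$\mathrm W(A,S)\ \ge\ v-v(1-v)\frac{\Phi(S)}B-O(K^{-1/2})\ \ge\ v^2-O(K^{-1/2}).$$

For random affinities, the role of $B$ is played by the logarithm of the inverse of a group's failure probability. These probabilities must be chosen together with the assignment, which a larger linear program can do.

**Theorem 6 (Stochastic Square Law).** *For independent affinities, a deterministic polynomial-time algorithm returns a nearly complete assignment $A$ with the following property. If some assignment has welfare at least $v\ge0$ with probability at least $1/K$, then*
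$$\mathbb P\Big(\mathrm W(A,S)\ge v^2-O\big(\sqrt{\log K/K}\big)\Big)\ge1-\frac1K .$$
*In particular, if the optimal expected welfare is $v$, then $A$ has expected welfare at least $v^2-O(\sqrt{\log K/K})$.*

## 5 Limits of Efficient Assignment

**Theorem 7 (Optimality of the Exponent).** *For every $\varepsilon>0$, there are arbitrarily small constants $v>0$ such that, for every $K_0$, it is NP-hard to distinguish between these cases:*

- *some assignment has welfare at least $v$;*
- *every partial assignment has welfare at most $v^{2-\varepsilon}$.*

*This holds for robust welfare over a truncated axis-aligned ellipsoid, for robust welfare over a budgeted set, and for expected welfare under independent two-point distributions. The instances have unit demands, no conflicts, and groups of a common size $K\ge K_0$.*

Since $K_0$ is chosen after $v$, the additive errors in Section 4 can be made negligible on these instances.

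Intersecting uncertainty sets is a natural way to combine evidence [6]. However, Lemma 4 has no analogue for two multipliers.

**Theorem 8 (Intersections).** *Let $\mathcal S$ be the intersection of two concentric, truncated, axis-aligned ellipsoids. It is NP-hard to distinguish optimal robust welfare at least $1/80$ from robust welfare 0 for every partial assignment. This holds with unit demands, no conflicts, and arbitrarily large $K$.*

Hardness also persists without groups.

**Theorem 9 (Individual Papers).** *Suppose each paper is its own group with demand $K\ge K_0$, all loads are 1, and there are no conflicts. Then the hardness in Theorem 7 holds in all three models, with $v^{3/2-\varepsilon}$ in place of $v^{2-\varepsilon}$.*

In the *stochastic Santa Claus problem*, items are allocated to agents without cardinality constraints. Values are independent and lie in $[0,1]$, and the objective is the expected minimum total value.

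**Corollary 10 (Stochastic Santa Claus).** *Unless P = NP, there is no constant $C\ge1$ for which a polynomial-time algorithm always achieves $\mathrm{OPT}/C-C$.*

For deterministic values, $\mathrm{OPT}-1$ is achievable [4].

## 6 Conclusion

For one separable uncertainty set, and for independent affinities, the best exponent for group egalitarian welfare is exactly 2 unless P = NP. The guarantees are asymptotic, and are informative only when $K$ is large compared with $v^{-4}$. We have not determined the best guarantee at each fixed $v$. For individual papers, we have shown only that the exponent lies between $3/2$ and $2$.

## A Proofs

### A.1 Rounding

We use the Beck–Fiala theorem [2] in the following form. If every column of a matrix $Q$ has $\ell_1$ norm at most $t$, then any $x\in[0,1]^d$ can be rounded in polynomial time to $z\in\{0,1\}^d$ with $\|Q(z-x)\|_\infty\le t$.

**Proof of Lemma 1.** We bound each group's loss for both $f=w$ and $f=\mathbf 1$. The second choice gives near completeness.

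Let $J=\lceil\log_2nm\rceil$ and $Y^J=\lfloor2^JX\rfloor$. Replacing $X$ by $2^{-J}Y^J$ loses at most 1. We construct nonnegative integer matrices $Y^{J-1},\dots,Y^0$ such that each $2^{-j}Y^j$ satisfies all upper bounds and conflicts, and we return $Y^0$.

Let $O$ be the set of pairs on which $Y^j$ is odd. At each paper and each reviewer, match up the incident members of $O$, leaving at most one unmatched. This defines a graph $\Gamma$ on $O$. It is a union of two matchings, so its components are paths and even cycles.

For an independent set $I$ of $\Gamma$, put $Y^{j-1}=\lfloor Y^j/2\rfloor+\mathbf 1_I$. Each entry, row sum and column sum is at most half its former value, rounded up. The invariant is therefore preserved.

To choose $I$, let $L=\lceil\sqrt{2^jK}\rceil$. Split each component with at least $3L$ nodes into consecutive blocks with sizes in $[3L,6L)$. Apply Beck–Fiala to the constant vector $1/L$ on $O$, with one row per block and one per group, so that $t=2$. We obtain a set $Z$ that meets every block. Since $|O\cap G|\le2^jK_G$, we also have $|Z\cap G|\le2^jK_G/L+2$.

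Each component of $\Gamma-Z$ is bipartite and has fewer than $12L$ nodes. Choose one side of each by applying Beck–Fiala to the constant vector $1/2$. There is one row per $(G,f)$, recording the difference between the two sides, so $t\le24L$. The union $I$ of the chosen sides satisfies
$$f(I\cap G)\ge\tfrac12f(O\cap G)-\tfrac12|Z\cap G|-24L .$$
Passing from $2^{-j}Y^j$ to $2^{1-j}Y^{j-1}$ thus loses at most
$$2^{1-j}\big(2^{j-1}K_G/L+1+24L\big)\le100\cdot2^{-j/2}K_G/\sqrt K .$$
Summing over $j\ge1$ and adding the initial loss gives less than $250K_G/\sqrt K$. ∎

### A.2 The Algorithms

**Proof of Lemma 4.** Suppose $H(\lambda_0)\le cxN$ for some $0<c<1$. For $\lambda\le\lambda_0$, monotonicity gives $H(\lambda)-\lambda B\le cxN$. For $\lambda>\lambda_0$, concavity and nonnegativity give $H(\lambda)\le\lambda H(\lambda_0)/\lambda_0\le c\lambda B/(1-x)$. Hence
$$H(\lambda)-\lambda B\le H(\lambda)\Big(1-\frac{1-x}c\Big)\le N\max\Big\{0,\,1-\frac{1-x}c\Big\}.$$
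Both bounds are independent of $\lambda$ and below $xN$, a contradiction. ∎

**Proof of Theorem 5.** Let $A^*$ be optimal. The adversary can spend its whole budget on the assigned pairs of one group, setting all other entries to $\mu$. This is a convex program with Slater point $\mu$, so its value is given by (1). For $A^*$, this value is at least $vK_G$.

By Lemma 4, $A^*$ passes the test in Step 1 for every grid value that is at most $v$. The selected value therefore satisfies $x\ge v-1/K$. If no value is feasible, then $v<1/K$ and the claim is trivial.

For every $S\in\mathcal S$, we have $S_e\ge\omega_e(\lambda_G)-\lambda_G\varphi_e(S_e)$. Summing over the assigned pairs of $G$ and applying Lemma 1 gives
$$\frac1{K_G}\sum_{e\in G}A_eS_e\ge x-x(1-x)\frac{\Phi(S)}B-\frac{250}{\sqrt K}.$$
The right side is nondecreasing and 2-Lipschitz in $x\in[0,1]$, which proves the theorem. ∎

**Proof of Theorem 6.** *The linear program.* Let $b$ range over the integers from 1 to $\bar b=\lceil\ln(gK^3)\rceil$. For $x$ in the grid of Algorithm 1, put $\lambda_{G,b}=x(1-x)K_G/b$. We seek nonnegative matrices $X^b$ and nonnegative numbers $z_{G,b}$ such that $X=\sum_bX^b$ is a fractional assignment and
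$$\sum_bz_{G,b}=1,\qquad\sum_{e\in G}\omega_e(\lambda_{G,b})X^b_e\ge z_{G,b}\,xK_G,\qquad\sum_{G,b}z_{G,b}\exp(-b)\le K^{-2}.\tag{2}$$
The first constraint is imposed for all $G$, and the second for all $G$ and $b$. We keep the largest feasible $x$, and return any assignment if there is none.

*Rounding.* Let $b_G$ be the least $b$ with $\sum_{b'\le b}z_{G,b'}\ge1/K$. The last constraint gives $\sum_G\exp(-b_G)\le1/K$.

Set $\lambda_G=\lambda_{G,b_G}$ and $w_e=\omega_e(\lambda_G)$ for $e\in G$. For $b\ge b_G$ we have $w_e\ge\omega_e(\lambda_{G,b})$, and these values of $b$ carry mass above $1-1/K$. Thus $\sum_{e\in G}w_eX_e\ge(x-1/K)K_G$.

Round $X$ to $A$ by Lemma 1. Independence and Markov's inequality, applied to $\exp(-\sum_{e\in G}A_eS_e/\lambda_G)$, give
$$\mathbb P\Big(\sum_{e\in G}A_eS_e<\sum_{e\in G}A_ew_e-\lambda_Gb_G\Big)\le\exp(-b_G).$$
Since $\lambda_Gb_G=x(1-x)K_G$, we get $\mathrm W(A,S)\ge x^2-O(K^{-1/2})$ with probability at least $1-1/K$.

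*Feasibility.* Let $\eta=\sqrt{2\ln K/K}$. It remains to show that (2) is feasible for every grid value $x\le v-4\eta$. Let $A^*$ be the assignment in the hypothesis, and let $\delta_G$ be the probability that group $G$ has average affinity below $v$. Independence gives $\prod_G(1-\delta_G)\ge1/K$, so $\sum_G\delta_G\le\ln K$.

Let $b^*_G$ be the largest $b\le\bar b$ with $\exp(-b)\ge2\delta_GK^{-8}$. Then
$$\sum_G\exp(-b_G^*)\le6K^{-8}\ln K+K^{-3}\le K^{-2}.$$

Fix $G$, and write $N=K_G$ and $Z=\sum_{e\in G}A^*_eS_e$. We claim that some $\theta>0$ satisfies
$$\mathbb E\exp\big(-\theta(Z-(v-4\eta)N)\big)\le\exp(-b_G^*).\tag{3}$$
If $Z\ge(v-2\eta)N$ almost surely, any sufficiently large $\theta$ works.

Otherwise, tilt the distribution by $\exp(-\theta Z)$, which preserves independence. Since $\mathbb P(Z\ge vN)\ge1/K$, Hoeffding's inequality gives $\mathbb EZ>(v-\eta)N$. The tilted mean tends to the minimum of $Z$ as $\theta\to\infty$. Its derivative is minus the tilted variance, which is at most $N/4$. The tilted mean therefore equals $(v-2\eta)N$ at some $\theta\ge4\eta$.

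At this $\theta$, Hoeffding's inequality gives the event $(v-3\eta)N<Z<vN$ tilted probability at least $1/2$. Undoing the tilt,
$$\delta_G\ge\tfrac12\,\mathbb E[\exp(-\theta Z)]\,\exp\big(\theta(v-3\eta)N\big).$$
The left side of (3) is thus at most $2\delta_G\exp(-\theta\eta N)\le2\delta_GK^{-8}$, proving the claim.

With $\lambda=1/\theta$, inequality (3) says that $\sum_{e\in G}A_e^*\omega_e(\lambda)-\lambda b_G^*\ge(v-4\eta)N$. By Lemma 4 with $B=b_G^*$, we satisfy (2) by setting $z_{G,b_G^*}=1$ and placing group $G$'s rows of $A^*$ in $X^{b_G^*}$.

Finally, a $[0,1]$-valued random variable with mean $v$ is at least $v-1/K$ with probability at least $1/K$. This gives the statement about expectations. ∎

### A.3 Tools for the Reductions

A *projection game* is a bipartite multigraph $(U,V,E)$ with a map $\pi_e:[q]\to[q]$ on each edge. A labeling satisfies $e=(x,y)$ if $\pi_e$ sends the label of $x$ to the label of $y$. The game's *value* is the largest fraction of edges satisfied by one labeling.

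Minzer and Zheng [16] prove the following. *For all $\alpha,\delta>0$, there are arbitrarily large $q$ for which it is NP-hard to distinguish projection games of value at least $1-\delta$ from those of value at most $q^{-1+\alpha}$.* Here we have padded both alphabets to size $q$ and represented any edge weights by parallel edges.

**Lemma 11 (Regular Games).** *For every integer $\ell\ge2$, there are arbitrarily large $q$, and a constant $d=d(q)$, for which it is NP-hard to distinguish $d$-regular projection games of value at least $1-1/(32\ell)$ (YES) from those of value at most $3q^{-1+1/\ell}$ (NO).*

*Proof.* Apply the theorem with $\alpha=1/\ell$ and $\delta=1/(32\ell)$. Replace each vertex on one side by as many clones as it has edges. Connect its edges to its clones by an explicit $d_0$-regular bipartite expander with normalized second singular value at most $q^{-2}$. Replace each game edge by $d_0$ copies, attached to its neighboring clones. This does not decrease the value.

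Fix a labeling of the new game and an original vertex. Let $C_a$ be the fraction of its clones labeled $a$, and let $F_a$ be the fraction of its edges that label $a$ would satisfy. By the expander mixing lemma, the satisfied fraction at these clones is at most
$$\sum_a\big(C_aF_a+q^{-2}\sqrt{C_a}\big)\le\max_aF_a+q^{-3/2}.$$
So the value increases by at most $q^{-3/2}$.

Apply this operation to $V$ and then to $U$, obtaining left degree $d_0$ and right degree $d_0^2$. Finally, take $d_0$ copies of each right vertex together with its edges. This preserves the value and makes the game $d_0^2$-regular. ∎

Both reductions produce estimates $\mu_e\in\{0,1/q,1\}$. Call a pair *high* if $\mu_e=1$, *low* if $\mu_e=1/q$, and *positive* in either case. Pairs that are not mentioned have estimate 0, and we add enough dummy reviewers to fill all demands. Every group needs $K=D+qh$ reviews, where $h$ and $D>2h$ are constants.

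Fix $\gamma>0$ and a partial assignment. A group is *fragile* if its assigned estimates sum to at most $\gamma h$ after the largest $D-2h$ are deleted. A group that is not fragile is *closed* if it has more than $D-2h$ high pairs, and *open* otherwise. Write $n_G$ for the number of positive pairs assigned to $G$. Then
$$n_G>D-2h\ \text{ if $G$ is not fragile},\qquad n_G-(D-2h)>\gamma qh\ \text{ if $G$ is open}.\tag{4}$$

We will establish the following properties in the YES and NO cases, respectively.

- **(Y)** Some assignment gives every group either $D$ high pairs or $D+qh$ positive pairs.
- **(N)** In every partial assignment, at least an $h/(2D)$ fraction of the groups are fragile.

**Lemma 12 (Transfer).** *For each model of Theorem 7, and for sufficiently large $g$, one can construct uncertainty such that (Y) implies optimal welfare at least $v\doteq h/(2K)$, and (N) implies welfare at most $4\gamma v$ for every partial assignment.*

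*Proof.* For the ellipsoid and the budgeted set, take $B=D-h$. Let $\sigma_e=\mu_e$ on positive pairs and $\sigma_e=1$ elsewhere. On positive pairs, both models have $\varphi_e(0)=1$ and $\varphi_e(s)\ge1-2s/\mu_e$.

Hence any $t\ge B$ pairs with estimates at least $a$ have total affinity at least $a(t-B)/2$ throughout $\mathcal S$. In both cases of (Y), this is at least $h/2$. Under (N), the adversary zeroes the largest $D-2h$ estimates of a fragile group, leaving a total of at most $\gamma h$.

For the stochastic model, independently set $S_e=0$ with probability $p=1/\lceil g^{1/(D-3h/2)}\rceil$, and $S_e=\mu_e$ otherwise. Under (Y), the probability that some group loses at least $D-h$ positive pairs is at most $g2^Kp^{D-h}=o(1)$ as $g\to\infty$. Otherwise every group has total affinity at least $h$.

Under (N), each fragile group independently loses its largest $D-2h$ estimates with probability at least $p^{D-2h}$. Since $gp^{D-2h}\to\infty$, this happens to some fragile group with probability $1-o(1)$. Expected welfare is then at most $\gamma h/K+o(1)\le4\gamma v$. ∎

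We can make $g$ large by taking disjoint copies of the game. In both reductions below, $N=|U|=|V|$ and $M=Nqh$.

### A.4 Proof of Theorem 7

**Construction.** Fix $\ell>\max\{1,3/\varepsilon\}$ and a game from Lemma 11. A *star* $\tau$ consists of a vertex $y\in V$ and an ordered tuple of incident edges $e_i=(x_i,y)$ for $i\in[\ell]$, with repetition allowed.

Take $10qj$ copies of each star, where $j$ is an arbitrarily large constant, and put $h=jd^\ell$. There are $10M$ stars, and each $x\in U$ occupies $D=10\ell qh$ positions in them.

There is one group $(x,a)$ for each $x\in U$ and $a\in[q]$. It contains a *switch paper* $(\tau,i,a)$ for each position $(\tau,i)$ with $x_i=x$, together with $qh$ *bonus papers*. All demands are 1. The reviewers are as follows.

- Each star has a first reviewer of load $q-1$. We denote this single reviewer by $r(\tau,1,b)$ for every $b\in[q]$.
- For $2\le i\le\ell$ and $b\in[q]$, reviewer $r(\tau,i,b)$ has load $|\pi_{e_i}^{-1}(b)|$. Reviewer $r(\tau,\ell+1,b)$ has load 1.
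- One *spare* reviewer, of load $M$, is high for all switch papers.
- One *bonus* reviewer, of load $M$, is low for all bonus papers.

With $b=\pi_{e_i}(a)$, paper $(\tau,i,a)$ is high with $r(\tau,i,b)$ and low with $r(\tau,i+1,b)$.

**YES case.** Fix a labeling $a(\cdot)$ that satisfies all but a $1/(32\ell)$ fraction of the edges. In a star whose edges are all satisfied, send each paper $(\tau,i,a(x_i))$ to its low reviewer, and every other paper to its high reviewer in the star. The displaced papers all project to $a(y)$, so the loads are respected.

At most $10M/32$ stars remain. In each, send one paper at position 1 to the spare reviewer, and all other papers to their high reviewers in the star. Finally, give the bonus reviewer all bonus papers of the $N$ groups $(x,a(x))$. These groups have $D+qh$ positive pairs, and all other groups have $D$ high pairs. This proves (Y).

**NO case.** Set $\gamma=150q^{-1+3/\ell}$, and suppose a partial assignment violates (N). Let $f_G$ count the papers of $G$ assigned to the bonus reviewer, so that $n_G\le D+f_G$. The excesses $n_G-(D-2h)$ of the open groups sum to at most $2hNq+M=3M$. By (4), the lists
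$$\Lambda_x=\{a:(x,a)\text{ is open}\}$$
have average size at most $L=3/\gamma$.

Call a switch paper *bad* in any of these cases:

- its group is fragile;
- it is assigned to the spare reviewer;
- its group is closed and it has no high pair;
- its group is open and it has no positive pair.

The first two cases contribute at most $M$ papers each. By (4) and the definition of closed, the last two contribute at most $2h+f_G$ papers per group, and so at most $3M$ in total. At least half of the $10M$ stars therefore contain no bad paper.

Consider such a star. Its first reviewer has load $q-1$, so some paper at position 1 uses a low reviewer $r(\tau,2,b)$. That reviewer cannot also serve all papers at position 2 that project to $b$, so one of them uses $r(\tau,3,b)$. Continuing, every position has a displaced paper that projects to the same $b$. These papers are not bad, so their groups are open. Thus
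$$b\in\pi_{e_i}(\Lambda_{x_i})\quad\text{for every }i\in[\ell].\tag{5}$$

Label each $y\in V$ with a $b$ that maximizes the fraction of its edges $e=(x,y)$ with $b\in\pi_e(\Lambda_x)$. Call this fraction $\rho_y$. A random star at $y$ satisfies (5) for some $b$ with probability at most $\min\{1,q\rho_y^\ell\}\le q^{1/\ell}\rho_y$. Hence the average of $\rho_y$ is at least $q^{-1/\ell}/2$.

By Markov's inequality and regularity, at most a $q^{-1/\ell}/4$ fraction of the edges have $|\Lambda_x|>4q^{1/\ell}L$. Label each $x$ uniformly from its list, or arbitrarily if the list is empty. The expected fraction of satisfied edges is at least
$$\frac{q^{-1/\ell}/4}{4q^{1/\ell}L}=\frac{\gamma q^{-2/\ell}}{48}>3q^{-1+1/\ell}.$$
This contradicts the NO case and proves (N).

Lemma 12 now applies with $v=1/(2q(10\ell+1))$, which does not depend on $j$. Since $3/\ell<\varepsilon$, we have $4\gamma v\le v^{2-\varepsilon}$ for large $q$. Increasing $j$ ensures $K\ge K_0$. ∎

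### A.5 Proof of Theorem 8

We reduce from 3SAT with three distinct variables per clause and five occurrences per variable, which is NP-hard [8]. Fix an integer $h\ge1$. Each variable is a group with $8h$ unit-demand papers per occurrence, so $K=40h$.

Each paper has a private reviewer, and the *type* of this pair is the truth value that satisfies the paper's literal. Each clause has a reviewer of load $16h$, whose pair with each of the clause's papers has the opposite type. All of these pairs have estimate 1. All other pairs have estimate 0 and no type. For each truth value $t$, impose the ellipsoid
$$\sum_{e\text{ of type }t}(S_e-\mu_e)^2+\frac1K\sum_{\text{other }e}(S_e-\mu_e)^2\le K-h .$$

Given a satisfying truth assignment, we can give each group $K$ pairs whose type is its variable's value. Since $(1-s)^2\ge1-2s$, each group has total affinity at least $h/2$. The welfare is at least $1/80$.

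Conversely, if a group has at most $K-2h$ pairs of each type, the adversary can zero all of them. Positive welfare thus requires each group to have more than $K-2h$ pairs of one type. Read that type as the variable's value. In a falsified clause, at least $8h$ of the $24h$ papers miss the clause reviewer, and so lack a pair of their group's type. The three groups allow fewer than $6h$ such papers. Hence every clause is satisfied. ∎

### A.6 Proofs of Theorem 9 and Corollary 10

**Construction.** Take the game from Section A.4 and replace each edge by $32qj$ copies. With $h=jd$, every vertex has degree $D=32qh$, so there are $ND=32M$ edges.

Create a paper $(z,a)$ of demand $K=D+qh$ for each $z\in U\cup V$ and $a\in[q]$, so that $g=2Nq$. Each edge $e=(x,y)$ has the following unit-load reviewers:

- $q-1$ *pool* reviewers, high for every $(x,a)$;
- for each $b$, a *home* reviewer $(e,b)$, high for its *owner* $(y,b)$ and low for every $(x,a)$ with $\pi_e(a)=b$;
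- one *free* reviewer, low for every $(y,b)$.

Add $3M$ unit-load *extra* reviewers. Of these, $M$ are high for all papers and $2M$ are low for all papers.

**YES case.** On a satisfied edge, paper $(x,a(x))$ takes the home reviewer of $(y,a(y))$, which takes the free reviewer instead. On each of the at most $M$ unsatisfied edges, one paper at $x$ takes a high extra reviewer. On every edge, the remaining papers at its endpoints take pool reviewers or their own home reviewers. Each paper $(z,a(z))$ also takes $qh$ low extra reviewers. This proves (Y).

**NO case.** Set $\gamma=160q^{-1/2+1/(2\ell)}$, and suppose (N) fails. Then there are fewer than $M/D$ fragile papers. For a vertex $z$, let $f_z$ count the extra reviewers held by its papers, let $t_z$ count its fragile papers, and put
$$\Delta_z=2qh+f_z+Dt_z .$$
We have $\sum_z\Delta_z\le8M$.

There are $gD+3M$ reviewers other than dummies. The excesses $n_G-(D-2h)$ of the papers that are not fragile therefore sum to at most $2hg+3M+M=8M$. By (4), at most $8N/\gamma$ papers are open. Call a vertex *large* if it has more than $64/\gamma$ open papers, and *small* otherwise. At most $N/8$ vertices are large.

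We use three counts.

1. At $x\in U$, each closed paper holds more than $D-2h$ pool or extra reviewers, and each open paper holds more than $D-2h$ positive reviewers. There are only $(q-1)D$ pool reviewers at $x$. So the open papers at $x$ hold at least $D-\Delta_x$ home reviewers as low pairs.
2. At $y\in V$, there are $qD$ home reviewers and $D$ free reviewers. By (4), papers of $U$ hold at most $D+\Delta_y$ of these home reviewers.
3. At most $\Delta_y$ of the home reviewers counted in item 2 have an owner that is not open. Indeed, a fragile owner misses at most $D$, and a closed owner misses at most $2h$ plus its number of extra reviewers.

Count the home reviewers that are held as low pairs by open papers, have open owners, and belong to edges with both endpoints small. Apply item 1 at small $x$, item 2 at large $y$, and item 3 at small $y$. The count is at least
$$ND-\tfrac18ND-8M>\tfrac12ND .$$

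Each such reviewer identifies a distinct triple $(e,a,b)$ with $\pi_e(a)=b$. Label each vertex uniformly among its open papers, or arbitrarily if it has none. Each triple's labels are chosen with probability at least $(\gamma/64)^2$, and these events are disjoint for triples on the same edge. The game's value is therefore at least
$$\tfrac12(\gamma/64)^2>3q^{-1+1/\ell},$$
a contradiction. This proves (N).

Lemma 12 applies with $v=1/(66q)$, and $4\gamma v\le v^{3/2-\varepsilon}$ for large $q$. Increasing $j$ ensures $K\ge K_0$. This proves Theorem 9. ∎

**Proof of Corollary 10.** View papers as agents and reviewers as items. The NO analysis never used the demands. Without demands, the minimum total value is still at most $K$, because there are at most $gK$ items other than dummies.

The proof of Lemma 12 thus gives $\mathrm{OPT}\ge h/2$ in the YES case and $\mathrm{OPT}\le2\gamma h$ in the NO case. Choose $q$ so that $\gamma<1/(8C)$, and then $j$ so that $h>4C^2$. Then $h/(2C)-C>2\gamma h$.

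All values are multiples of $1/q$ and are independent, so the objective of any allocation can be computed exactly by dynamic programming. An algorithm achieving $\mathrm{OPT}/C-C$ would therefore distinguish the two cases. ∎
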